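\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{\Large\bf THE OPTIMAL NUMBER OF POLICY IMPROVEMENT STEPS FOR BERMUDAN OPTIONS UNDER A FIXED REGULARISER}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chee, Frikha and Li showed that policy improvement for an entropy-regularised Bermudan option terminates after at most one step per exercise date. We determine how far this count can be reduced by changing the regulariser. We take the worst case over all models with $N+1$ early exercise dates and rewards in $[0,1]$. The algorithm starts from the European value and evaluates policies exactly, and its iterates must come and remain within $\eps$ of the price at every date. The regulariser is any deterministic penalty on the stopping probability. It may depend on the date, on $N$ and on $\eps$, but it stays fixed along the iterations. If $\eps\to0$ and $N\eps$ grows faster than every power of $\ln(1/\eps)$, we prove that the least possible number of steps is
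\[
(1+o(1))\,\frac{\ln(N\eps)}{2\eps\ln(1/\eps)}.
\]
The lower bound holds already for deterministic rewards, and a truncated Shannon entropy attains it. By contrast, the original regulariser needs at least of order $N/\ln N$ steps for accuracy $1/2$, whatever the temperature. When $\eps\le 1/(16N^2)$, no regulariser saves a single step.
\end{abstract}

\tableofcontents

\section{Introduction}

A Bermudan option allows its holder to collect a reward $P$ at one of the dates $0=t_0<\dots<t_N$, or at the maturity $t_{N+1}=T$. Its price is
\[
V_t=\operatorname*{ess\,sup}_{\tau\ge t}\EE[P_\tau\,|\,\mathcal F_t],
\]
where $\tau$ runs over the stopping times with values in this grid. Policy improvement computes $V$ by repeatedly evaluating an exercise rule and replacing it by the rule which is greedy for the resulting continuation values. It is a form of Newton's method \cite{PB}. For discrete obstacle problems it terminates after a number of steps linear in the size of the problem, and this order cannot be improved; see Bokanowski \emph{et al.}\ \cite{BMZ} and Reisinger and Witte \cite{RW}.

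In reinforcement learning, the greedy step is softened by a penalty, usually an entropy weighted by a temperature $\lambda$. For discounted Markov decision processes, general penalties are studied in \cite{GSP,SD,Li}. For the American put, Dong \cite{Dong} proved a bound on the bias which improves as $\lambda\downarrow0$ and a bound on the speed of policy improvement which deteriorates, and pointed out the resulting trade-off. Factorial convergence rates for American options with more general rewards were later obtained in \cite{CFL2,CFL3}. These results on optimal stopping are upper bounds, each for one particular penalty.

Our starting point is the work of Chee, Frikha and Li \cite{CFL} on the Bermudan case. They draw the stopping probability from a density on $[0,1]$ and regularise by the entropy of this density. With no assumption on the dynamics, they prove that the bias is $O(N\lambda\ln(1/\lambda))$ for bounded rewards, and that policy improvement reaches the regularised value after at most one step per date. This count does not depend on $\lambda$ and holds equally without regularisation. It is therefore natural to ask whether their penalty, or any other, reduces the number of steps needed to approximate the price.

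We answer this question for rewards in $[0,1]$. Let $n^*(N,\eps)$ be the least number of steps, over all regularisers, after which the iterates stay within $\eps$ of the price at every date and in every model. Here a regulariser is a deterministic, possibly date-dependent penalty on the stopping probability. As in \cite{CFL}, it stays fixed along the iterations, evaluation is exact, and the initial iterate is the European value. Our main result, Corollary \ref{cor:main}, is that
\begin{equation}\label{eq:main}
n^*(N,\eps)\sim\frac{\ln(N\eps)}{2\eps\ln(1/\eps)}
\qquad\text{when}\quad \eps\to0\quad\text{and}\quad\frac{\ln(N\eps)}{\ln\ln(1/\eps)}\to\infty .
\end{equation}
The estimate is uniform in $N$, so for a fixed small $\eps$ the optimal count is of order $\ln N$. We also identify the error along the way. After a fraction $\theta\in(0,1)$ of these steps, the best worst-case error among regularisers with bias at most $\eps$ is $1-\theta+o(1)$.

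Two further results locate the scheme of \cite{CFL} relative to this optimum. First, on a deterministic option of price $1$, its iterates stay below $1/\log_2N$ for about $N/\log_2N$ steps, whatever the temperature. At fixed small accuracy, a change of penalty thus brings an exponential gain which no choice of temperature can bring. Second, if $\eps\le1/(16N^2)$, one step per date is exactly optimal among all regularisers. To our knowledge, neither a lower bound valid for all regularisers nor the order in \eqref{eq:main} was previously known for optimal stopping.

The lower bound in \eqref{eq:main} starts from the observation that a small bias forces the generator to be touched from above by an exponential, at a point where the stopping probability is not too small. Rewards placed at this point make successive policies stop too early, which hides a large final reward from them. To obtain the exact constant, we nest such sequences of rewards in the manner of the Tower of Hanoi. Recursive counters are a familiar device in lower bounds for unregularised policy iteration, see Fearnley \cite{F}, although the construction there is different.

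The upper bound uses a truncation of the Shannon entropy of the binary decision to stop or continue. The logarithmic bias of this entropy is classical \cite{N}, and Epasto \emph{et al.}\ \cite{EMMZ} studied the optimal trade-off between bias and smoothness for a single maximum. The new point is the speed. We construct a convex functional of the whole sequence of iterates, which shows that the worst-case error falls on average by about $\lambda\ln(1/\eps)$ per step. Comparing two consecutive iterates only gives a fall of $\lambda$.

Formula \eqref{eq:main} concerns the algorithm of \cite[Section 3.4]{CFL} with a general penalty. It does not cover penalties which change from one step to the next, although the example for the original penalty does allow a changing temperature. Nor does it restrict other methods, such as the look-ahead iteration of Kolodko and Schoenmakers \cite{KS} or the dual expansion of Goldberg and Chen \cite{GC}, whose length at fixed accuracy does not depend on $N$. Game options are not considered.

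\medskip
\noindent\textbf{Organization of the paper.}

\smallskip
Section \ref{sec:tools} defines the algorithm and the quantity $n^*$. Section \ref{sec:stair} treats the original regulariser and the case of high accuracy by means of one elementary example. Section \ref{sec:lower} proves the lower bound in \eqref{eq:main}, and Section \ref{sec:upper} the matching upper bound. Two auxiliary lemmas are proved in the Appendix.

\section{Tools and Notations}\label{sec:tools}

Let $N\ge1$. We write $X_i$ for $X_{t_i}$ and $\EE_i$ for $\EE[\,\cdot\,|\,\mathcal F_{t_i}]$. A \emph{model} is a filtered probability space with an adapted reward $(P_i)_{0\le i\le N+1}$ taking values in $[0,1]$. Relations between random variables hold almost surely. The price satisfies
\[
V_{N+1}=P_{N+1},\qquad V_i=\max(P_i,\EE_i[V_{i+1}]).
\]
Between two dates, each value process in \cite{CFL} is the conditional expectation of its value at the next date. It is therefore enough to work on the grid.

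\begin{defi}
A \emph{regulariser} $f$ is a family of functions $f_i:\RR\to\RR$ and $p_i:\RR\to[0,1]$, $0\le i\le N$, such that
\begin{equation}\label{eq:sub}
f_i(y)\ge f_i(x)+p_i(x)(y-x),\qquad x,y\in\RR .
\end{equation}
\end{defi}

It follows that $f_i$ is convex, non-decreasing and $1$-Lipschitz, and that $p_i$ is non-decreasing. To relate this to penalties, let $J_i$ be any penalty on probability laws $\pi$ on $[0,1]$, and let $\mu_\pi$ be the mean of $\pi$. If
\[
f_i(x)=\max_\pi\{x\mu_\pi-J_i(\pi)\}
\]
is finite and attained, then \eqref{eq:sub} holds with $p_i(x)$ the mean of a maximiser. Thus $p_i(x)$ is the probability of stopping when the reward exceeds the continuation value by $x$. The regulariser of \cite{CFL} is
\begin{equation}\label{eq:CFL}
f_i(x)=\lambda\Phi(x/\lambda),\qquad p_i(x)=\Phi'(x/\lambda),\qquad \Phi(x)=\ln\frac{e^x-1}{x},
\end{equation}
for which $f_i(0)=0$ and $p_i(0)=1/2$. The unregularised problem corresponds to $f_i(x)=x^+$.

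The \emph{regularised value} is defined by $V^f_{N+1}=P_{N+1}$ and
\[
V^f_i=C^f_i+f_i(P_i-C^f_i),\qquad C^f_i=\EE_i[V^f_{i+1}].
\]
The \emph{policy improvement algorithm} starts from $V^0_i=\EE_i[P_{N+1}]$. With $C^k_i=\EE_i[V^k_{i+1}]$, its $k$-th step sets $V^k_{N+1}=P_{N+1}$ and
\begin{equation}\label{eq:PI}
V^k_i=C^k_i+f_i(x)-p_i(x)\,(C^k_i-C^{k-1}_i),\qquad x=P_i-C^{k-1}_i .
\end{equation}
For \eqref{eq:CFL}, this is the policy update followed by the policy evaluation of \cite[Section 3.4]{CFL}, where $C^k_i$ is denoted by $V^{\lambda,k}_{t_i+}$. The basic properties found there hold for every regulariser. The proof is given in Appendix \ref{app:basic}.

\begin{lem}\label{lem:basic}
For every $k\ge1$ and $0\le i\le N$,
\begin{align}
V^k_i&\le C^k_i+f_i(P_i-C^k_i),\label{eq:subsol}\\
V^{k+1}_i-V^k_i&\ge\big(1-p_i(P_i-C^k_i)\big)(C^{k+1}_i-C^k_i)\ge0.\label{eq:gap}
\end{align}
If all the $f_i$ are non-negative, this also holds for $k=0$. Moreover, $V^k\le V^f$ for $k\ge1$, and $V^k_i=V^f_i$ whenever $k+i\ge N+1$.
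\end{lem}

In particular, $N$ steps, the count stated in \cite[Corollary 3.2]{CFL}, fix all the continuation values. One more step is needed in general for the value at $t_0$ itself.

\begin{defi}
A regulariser has \emph{bias at most $\eps$} if $|V^f_i-V_i|\le\eps$ for all $i$ in every model. We let $n(f,\eps)$ be the least $n\ge1$ such that
\[
|V^k_i-V_i|\le\eps\quad\text{for all $k\ge n$ and all $i$, in every model},
\]
and we set $n^*(N,\eps)=\min_f n(f,\eps)$.
\end{defi}

By Lemma \ref{lem:basic}, $n(f,\eps)\le N+1$ if the bias is at most $\eps$, and $n(f,\eps)=\infty$ otherwise. Taking $f_i(x)=x^+$ gives $n^*(N,\eps)\le N+1$.

Finally, we put
\[
M=\ln(1/\eps),\qquad L=\ln(N\eps),\qquad \nu=\frac{L}{2\eps M}.
\]
In Sections \ref{sec:lower} and \ref{sec:upper}, asymptotic notation refers to an arbitrary sequence of pairs $(N,\eps)$ such that
\begin{equation}\label{eq:regime}
\eps\to0\qquad\text{and}\qquad L/\ln M\to\infty .
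\end{equation}

\section{Limits of the Finite Termination Bound}\label{sec:stair}

\subsection{Deterministic Rewards}

All our examples are deterministic, so they can be placed on any filtered probability space. We first normalise the regulariser. Let $b_i$ be the value of $V^f_i$ for the reward $P\equiv0$, and set
\[
g_i(x)=f_i(x-b_{i+1})+b_{i+1}-b_i,\qquad \tilde p_i(x)=p_i(x-b_{i+1}).
\]
The pair $(g_i,\tilde p_i)$ satisfies \eqref{eq:sub}, and $g_i(0)=0$.

\begin{lem}\label{lem:norm}
Let $P$ be deterministic with $P_{N+1}=0$, and put $W^k_i=V^k_i-b_i$. Then $W^0_i=-b_i$ and $W^k_{N+1}=0$. For $k\ge1$, with $x=P_i-W^{k-1}_{i+1}$ and $p=\tilde p_i(x)$,
\begin{align}
W^k_i&=W^k_{i+1}+g_i(x)-p\,(W^k_{i+1}-W^{k-1}_{i+1})\label{eq:W}\\
&\le(1-p)W^k_{i+1}+pP_i.\label{eq:mean}
\end{align}
If $f$ has bias at most $\eps$, then $|b_i|\le\eps$ and $g_i(x)\ge x-2\eps$ for all $x\in[0,1]$.
\end{lem}

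\begin{proof}
Identity \eqref{eq:W} is \eqref{eq:PI} rewritten. Inequality \eqref{eq:mean} follows from $g_i(x)\le px$, which is \eqref{eq:sub} with $y=0$. The zero reward has price $0$, so $|b_i|\le\eps$. The reward equal to $x$ at date $i$ and to $0$ elsewhere has $V_i=x$ and $V^f_i=g_i(x)+b_i$, which gives the last claim.
\end{proof}

The next example consists of a slowly decreasing reward followed by a reward equal to $1$.

\begin{lem}\label{lem:stair}
Let $a,\delta\ge0$ and $r\in(0,1]$ satisfy $-b_i\le a$ and $\tilde p_i(\delta)\ge1-r$ for all $i$. Let $m,n\ge1$ be integers with $mn\le N$, and set $a_j=a+j(m\delta+r^m)$. If $a_n\le1$, there is a deterministic reward with $V_0=1$ and $W^k_0\le a_n$ for all $k\le n$.
\end{lem}

\begin{proof}
Take $P_{N+1}=0$ and $P_N=1$. For $1\le j\le n$ and $1\le l\le m$, give the date $i(j,l)=N-(j-1)m-l$ the reward $a_{j-1}+l\delta$. Give all earlier dates the reward $a_n$. Then $V_0=1$. Also $W^0\le a$, and $W^k\le1$ for all $k$ by \eqref{eq:mean}. We claim that, for $0\le l\le m$,
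\[
W^k_{i(j,l)}\le a_{j-1}+l\delta\quad(k<j),\qquad W^j_{i(j,l)}\le a_{j-1}+l\delta+r^l .
\]
For $l=0$, the second bound follows from $W^j\le1$. The first follows from the claim for $(j-1,m)$, or from $W^0\le a$ if $j=1$.

In passing from $l-1$ to $l$, the first bound is preserved by \eqref{eq:mean}. The first bound at $l-1$ also shows that $x\ge\delta$ for the iterate $j$ at the date $i=i(j,l)$. Hence $1-p\le r$, and
\[
W^j_i-P_i\le(1-p)(W^j_{i+1}-P_i)\le r^l .
\]
This proves the claim. Thus $W^k\le a_n$ for $k\le n$ at the date $N-mn$, and \eqref{eq:mean} carries this bound to date $0$.
\end{proof}

\subsection{The Original Regulariser and the Case of High Accuracy}

\begin{theorem}\label{thm:CFL}
Let $N\ge2$ and $m=\lceil\log_2N\rceil$. There is a deterministic reward with $V_0=1$ such that, for the regulariser \eqref{eq:CFL} at any temperature $\lambda>0$,
\[
V^k_0\le 1/m\qquad\text{for all }k\le N/m .
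\]
This remains true if the temperature depends on the date and on the step.
\end{theorem}

\begin{proof}
Here $b_i=0$. Apply Lemma \ref{lem:stair} with $a=\delta=0$, $r=1/2$ and $n=\lfloor N/m\rfloor$, so that $a_n=n2^{-m}\le1/m$. The reward does not depend on $\lambda$. The proof of the lemma uses only \eqref{eq:mean} and the fact that $p\ge1/2$ when $x\ge0$. Both hold at each date and step, whichever temperature is used there.
\end{proof}

At high accuracy, the same example applies to every regulariser.

\begin{theorem}\label{thm:high}
Let $1\le m\le N$ be an integer. If $3\eps+2N(2\eps)^{m/(m+1)}<1$, then $n^*(N,\eps)>N/m$. In particular,
\[
n^*(N,\eps)=N+1\qquad\text{for }0<\eps\le\frac1{16N^2},
\]
and $n^*(N,N^{-a})$ is of order $N$ for each fixed $a>1$.
\end{theorem}

\begin{proof}
Let $f$ have bias at most $\eps$. Put $r=(2\eps)^{1/(m+1)}$ and $\delta=r^m$. By \eqref{eq:sub} and Lemma \ref{lem:norm},
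\[
\tilde p_i(\delta)\ge g_i(\delta)/\delta\ge1-2\eps/\delta=1-r .
\]
Since $|b_i|\le\eps$, Lemma \ref{lem:stair} with $n=\lfloor N/m\rfloor$ gives a reward with $V_0=1$ and $V^n_0\le2\eps+2N\delta<1-\eps$. Hence $n(f,\eps)\ge n+1$. For the last two assertions take, respectively, $m=1$ and a fixed $m>1/(a-1)$.
\end{proof}

\section{Lower Bound for an Arbitrary Regulariser}\label{sec:lower}

When $\eps$ is much larger than $1/N$, a regulariser with bias at most $\eps$ can use very small stopping probabilities, and a finer construction is needed. Throughout this section, $f$ has bias at most $\eps$, and $\ell>0$ is a scale with $2\eps+\ell\le1$. We set
\[
q=e^{-1-2\eps/\ell}.
\]

\subsection{Comparison with an Exponential Generator}

\begin{lem}\label{lem:touch}
For each $i$, there are $\xi_i\in(0,2\eps+\ell]$ and $q_i\in[q,1]$ such that $g_i(\xi_i)=\ell q_i$, $\tilde p_i(\xi_i)=q_i$ and
\[
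g_i(x)\le\ell q_i\,e^{(x-\xi_i)/\ell},\qquad x\in\RR .
\]
\end{lem}

\begin{proof}
The continuous function $g_i(x)e^{-x/\ell}$ is non-positive for $x\le0$ and tends to $0$ at $+\infty$. By Lemma \ref{lem:norm}, it is at least $\ell q$ at $x=2\eps+\ell$. It therefore attains its maximum at some $\xi_i>0$. Setting $q_i=g_i(\xi_i)/\ell$ gives the displayed bound, together with $q_ie^{-\xi_i/\ell}\ge q$.

The supporting line of $g_i$ at $\xi_i$ lies below the exponential and meets it at $\xi_i$, so it is its tangent. Thus $q_i=\tilde p_i(\xi_i)\le1$. The inequality $q_ie^{-\xi_i/\ell}\ge q$ now yields both $q_i\ge q$ and $\xi_i\le2\eps+\ell$.
\end{proof}

We build a deterministic reward backwards in time, starting from $P_{N+1}=0$. Write
\[
v^k_i=(W^k_i-\eps)/\ell,
\]
so that $v^0_i\le0$ for all $i$. The \emph{current date} is the earliest date whose reward has been fixed. If it is $i+1$, then \emph{adding a date at level $z$} means setting
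\begin{equation}\label{eq:level}
P_i=\eps+\xi_i+\ell z .
\end{equation}
We call $q_ie^z$ the \emph{weight} of the added date.

\begin{lem}\label{lem:one}
Suppose that date $i$ is added at level $z$. Let $k\ge1$ and $u\ge0$.
\begin{enumerate}
\item[(a)] If $v^k_{i+1}\le u$, then $v^k_i\le u+q_ie^{z-u}$.
\item[(b)] If $v^{k-1}_{i+1}\le z$ and $v^k_{i+1}\le z+u$, then $v^k_i\le z+q_i+(1-q_i)u$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The map $w\mapsto w+g_i(P_i-w)$ is non-decreasing. By \eqref{eq:subsol}, $W^k_i$ is at most its value at $w=\eps+\ell u$. Since $P_i-w=\xi_i+\ell(z-u)$, Lemma \ref{lem:touch} gives the result.

(b) In \eqref{eq:W} we have $x\ge\xi_i$, and hence $p\ge q_i$. Moreover,
\[
W^k_{i+1}-W^{k-1}_{i+1}=x-\xi_i+\ell(v^k_{i+1}-z),\qquad g_i(x)+p(\xi_i-x)\le g_i(\xi_i)=\ell q_i .
\]
Substitution in \eqref{eq:W} gives $v^k_i-z\le q_i+(1-p)(v^k_{i+1}-z)\le q_i+(1-q_i)u$.
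\end{proof}

\subsection{Construction of the Reward}

We denote by $\bar v^k$ the maximum of $v^0,\dots,v^k$ at the current date. In the next two lemmas we assume that the stated number of dates is still available. This, and the constraint $P_i\in[0,1]$, are checked in Proposition \ref{pro:lower}.

\begin{lem}\label{lem:ramp}
Let $k\ge0$ and $m\ge1$ be integers, let $z\ge0$ and $u>1$, and put $z'=z+m(\ln u+2)$. Suppose that $\bar v^k\le z$ and $\bar v^{k+m}\le z+u$. One can add at most $(z'-z)/q$ dates, with levels in $[z,z']$ and total weight at most $e^{z'}$, after which $\bar v^{k+m}\le z'$.
\end{lem}

\begin{proof}
We proceed in $m$ stages. In the first stage, each new date is added at level $z+Q$, where $Q$ is the sum of the $q_i$ over the dates already added in this stage. By Lemma \ref{lem:one} and induction,
\[
\bar v^k\le z+Q,\qquad v^{k+1}\le z+Q+ue^{-Q},\qquad \bar v^{k+m}\le z+Q+u .
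\]
Part (b) gives the middle bound, and part (a) gives the other two. We end the stage as soon as $Q\ge\ln u$. Then $Q\le\ln u+1$, and at most $Q/q$ dates have been used. With $z_1=z+\ln u+2$, we have
\[
\bar v^{k+1}\le z_1,\qquad \bar v^{k+m}\le z_1+u .
\]
We repeat the stage with $(k+1,z_1)$ in place of $(k,z)$, and continue until the index $k+m$ is reached.

A date at level $y$ has weight at most $\int_y^{y+q_i}e^t\,dt$. The intervals $[y,y+q_i)$ are disjoint and contained in $[z,z']$, which bounds the total weight.
\end{proof}

Each iterate thus costs about $\ln u$ in height, and the available height is about $1/\ell$. A single application of Lemma \ref{lem:ramp} would require $u\approx1/\ell$, which is too large when $N$ is very large compared with $1/\eps$. We therefore lower the iterates in blocks of $m$, a little at a time, so that $u$ can be kept close to $m$ on a logarithmic scale.

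For an integer $m\ge2$, let $K=K(m)$ be the least positive integer such that $K\ge1+\ln((K+3)m)$. Then $K\sim\ln m$ as $m\to\infty$, and
\begin{equation}\label{eq:K}
\ln\big((K+2s)m+1\big)+2\le K+s\qquad\text{for all integers }s\ge1 .
\end{equation}
Indeed, this holds for $s=1$, and increasing $s$ by one raises the left-hand side by less than $\ln2$.

\begin{lem}\label{lem:hanoi}
Let $r\ge0$, $s\ge1$ and $h\ge r(K+1)+s$ be integers, and suppose that $\bar v^{rm}\le(h+s)m$. One can add at most $s(2K+3)^rm/q$ dates, with levels in $[0,hm]$ and total weight at most $2e^{hm}$, after which $\bar v^{rm}\le hm$.
\end{lem}

\begin{proof}
We call this operation $\mathcal L(r,h,s)$ and define it by induction on $r$. For $r=0$ no date is needed, since $v^0\le0$. Let $r\ge1$.

\step{Step 1: Lowering the earlier blocks.}
We perform successively
\[
\mathcal L(r-1,h-1,s+1),\quad\text{and then}\quad \mathcal L(r-1,h-j,1)\ \text{ for }j=2,\dots,K+s .
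\]
The parameters are admissible, because
\[
h-1\ge(r-1)(K+1)+s+1,\qquad h-K-s\ge(r-1)(K+1)+1 .
\]
The bound on $\bar v^{(r-1)m}$ required by the first operation holds by assumption, and each operation provides the bound required by the next. At the end,
\[
\bar v^{(r-1)m}\le z:=(h-K-s)m .
\]

\step{Step 2: Effect on the last block.}
As $m\ge2$, the dates added in Step 1 have total weight at most $2e^{hm}\sum_{j\ge1}e^{-jm}\le e^{hm}$. We apply Lemma \ref{lem:one}(a) at each of these dates, starting from the bound $(h+s)m$. Each date raises the bound by at most $e^{-(h+s)m}$ times its weight. Hence, after Step 1,
\[
\bar v^{rm}\le(h+s)m+1=z+u,\qquad u:=(K+2s)m+1 .
\]

\step{Step 3: Lowering the last block.}
We apply Lemma \ref{lem:ramp} with $k=(r-1)m$. By \eqref{eq:K}, $z'\le z+(K+s)m=hm$, so we obtain $\bar v^{rm}\le hm$. This adds weight at most $e^{hm}$ and at most $(K+s)m/q$ dates. The total number of dates is at most
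\[
\big[(s+1)+(K+s-1)+(K+s)\big](2K+3)^{r-1}\frac mq\le s(2K+3)^r\frac mq . \qedhere
\]
\end{proof}

\subsection{Lower Estimate of the Number of Steps}

We first give a non-asymptotic bound.

\begin{pro}\label{pro:lower}
Let $m\ge2$ and $R\ge1$ be integers, let $n=Rm$, $K=K(m)$ and $\ell>0$. Suppose that
\begin{equation}\label{eq:cond}
(2K+3)^R\,e^{1+2\eps/\ell}\le N\ell\qquad\text{and}\qquad\gamma:=1-4\eps-3\ell m-(K+1)\ell n>0 .
\end{equation}
For every regulariser with bias at most $\eps$, there are a deterministic reward in $[0,1]$ and a date $i$ such that $V_i-V^k_i\ge\gamma$ for $1\le k\le n$.
\end{pro}

\begin{proof}
Since $\gamma>0$, we have $2\eps+\ell\le1$. Put
\[
H=\Big\lfloor\frac{1-3\eps-\ell}{\ell m}\Big\rfloor,\qquad h_0=R(K+1)+1 .
\]
Then $\ell m(H-h_0)\ge\gamma+\eps$, and in particular $H>h_0$. Take $P_{N+1}=0$ and $P_N=\eps+\ell mH$. By \eqref{eq:mean}, $\bar v^n\le Hm$ at date $N$. We now perform $\mathcal L(R,h,1)$ for $h=H-1,H-2,\dots,h_0$.

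The number of dates used is at most $Hm(2K+3)^R/q\le(2K+3)^R/(\ell q)\le N$, so enough dates are available. All levels lie in $[0,Hm]$. By \eqref{eq:level} and Lemma \ref{lem:touch}, all rewards therefore lie in $[0,3\eps+\ell+\ell mH]\subseteq[0,1]$.

Let $i$ be the last date added, and give any earlier date the reward $0$. Then
\[
V_i\ge P_N=\eps+\ell mH,\qquad V^n_i=b_i+\eps+\ell v^n_i\le2\eps+\ell mh_0 .
\]
Thus $V_i-V^n_i\ge\gamma$. The bound for $1\le k\le n$ follows from \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and fix $\theta\in(0,1)$. For every regulariser with bias at most $\eps$, there are a deterministic reward in $[0,1]$ and a date $i$ such that
\[
V_i-V^k_i\ge1-\theta-o(1)\qquad\text{for }1\le k\le\lceil\theta\nu\rceil,
\]
where the $o(1)$ term does not depend on the regulariser. Consequently, $n^*(N,\eps)\ge(1-o(1))\nu$.
\end{theorem}

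\begin{proof}
Fix $0<\delta<(1-\theta)/2$ and choose
\[
\ell=\frac{2\eps}{(1-2\delta)L},\qquad R=\Big\lfloor\frac{\delta L}{\ln M}\Big\rfloor,\qquad m=\Big\lceil\frac{\theta\nu}{R}\Big\rceil .
\]
By \eqref{eq:regime}, $R\to\infty$ and $m\sim\theta\ln M/(2\delta\eps M)$. Hence $K\sim\ln m\sim M$, and $n=Rm$ satisfies $n\ge\lceil\theta\nu\rceil$ and $n\sim\theta\nu$.

The first condition in \eqref{eq:cond} eventually holds, because
\[
R\ln(2K+3)+1+2\eps/\ell=(1-\delta+o(1))L,\qquad \ln(N\ell)=L-\ln L+O(1).
\]
Furthermore, $(K+1)\ell n\to\theta/(1-2\delta)$ and $\ell m\to0$. Therefore $\gamma\to1-\theta/(1-2\delta)>0$. We apply Proposition \ref{pro:lower} and let $\delta\downarrow0$. The last assertion follows on letting $\theta\uparrow1$.
\end{proof}

\begin{rem}
In this example the exercise rule is as poor as the value. Consider the policy evaluated at step $n=Rm$, started at date $i$. Its first dates form the last stage of Lemma \ref{lem:ramp}, where it stops at each date $j$ with probability at least $q_j$. It survives this stage with probability at most $1/u\le1/m$, and the rewards there are at most $3\eps+\ell+\ell mh_0$. Its expected reward, with no penalty deducted, is thus at most $\theta/(1-2\delta)+o(1)$, whereas $V_i=1-o(1)$.
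\end{rem}

\section{An Asymptotically Optimal Regulariser}\label{sec:upper}

\subsection{The Truncated Shannon Entropy}

Let $\varphi(y)=\ln(1+e^y)$, and note that $1-\varphi'=e^{-\varphi}$. Given $\lambda>0$ and $\sigma,\kappa\ge0$, we use at every date the regulariser
\begin{equation}\label{eq:shannon}
f(x)=\lambda\,(\varphi(y)-\kappa)^+,\qquad p(x)=\varphi'(y)\mathbf 1_{\{\varphi(y)>\kappa\}},\qquad y=\frac{x-\sigma}{\lambda}.
\end{equation}
It corresponds to the following penalty on the stopping probability $u$:
\[
\lambda\big(u\ln u+(1-u)\ln(1-u)\big)+\sigma u+\lambda\kappa\mathbf 1_{\{u>0\}} .
\]
The shift $\sigma$ centres the bias. The truncation $\kappa$ removes very small stopping probabilities, and this is what replaces $\ln N$ by $\ln(N\eps)$ in \eqref{eq:main}.

We fix an arbitrary model and measure the error by
\[
D^k_i=\frac{V_i-V^k_i-\sigma}{\lambda}-\kappa .
\]
Since $f\ge0$, Lemma \ref{lem:basic} gives $1/\lambda\ge D^0\ge D^1\ge\cdots$. Also $D^k_{N+1}\le0$. At a given date $i\le N$, we write
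\[
\bar D^k=\EE_i[D^k_{i+1}],\qquad d_k=\bar D^{k-1}-\bar D^k=\frac{C^k_i-C^{k-1}_i}{\lambda},\qquad y_k=\frac{P_i-C^{k-1}_i-\sigma}{\lambda},
\]
as well as $\phi_k=(\varphi(y_k)-\kappa)^+$ and $\pi_k=p(P_i-C^{k-1}_i)$. Thus $d_k\ge0$ and $y_{k+1}=y_k-d_k$.

\begin{lem}\label{lem:D}
Let $k\ge1$. On $\{V_i=P_i\}$ we have $D^k_i\le0$. On $\{V_i>P_i\}$ we have
\begin{equation}\label{eq:D}
D^k_i=\bar D^k+\pi_kd_k-\phi_k,\qquad D^{k-1}_i-D^k_i\ge(1-\pi_k)d_k .
\end{equation}
Moreover, $\phi_k\ge(\pi_k-\kappa)^+$.
\end{lem}

\begin{proof}
From \eqref{eq:PI}, $C^k_i\ge C^{k-1}_i$ and $\varphi(y)\ge y$, we get
\[
V^k_i\ge C^{k-1}_i+f(P_i-C^{k-1}_i)\ge P_i-\sigma-\lambda\kappa,
\]
which is the first claim. On $\{V_i>P_i\}$ we have $V_i=\EE_i[V_{i+1}]$, so \eqref{eq:D} restates \eqref{eq:PI} and \eqref{eq:gap}. The last claim follows from $\varphi\ge1-e^{-\varphi}=\varphi'$.
\end{proof}

\subsection{A Convex Functional of the Iterates}

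Let $\alpha,\beta$ satisfy
\begin{equation}\label{eq:ab}
0<2\alpha\le\beta\le1,\qquad \beta c_0\le1,\qquad\text{where }c_0=\ln(\beta/\alpha).
\end{equation}
Define $c\in(0,c_0]$ by $e^{\alpha c}=1+\alpha c_0$, so that $e^{\alpha c}\le2$, and set
\[
\chi(d)=\int_\alpha^\beta e^{-rd}\,\frac{dr}{r},\qquad \zeta(y)=\frac{1-e^{-\alpha\varphi(y)}}{\alpha}.
\]
The following inequality will make the contributions of successive iterates telescope. It is proved in Appendix \ref{app:key}.

\begin{lem}\label{lem:key}
For $y\in\RR$, $d\ge0$ and $\omega=e^{-\varphi(y)}$,
\[
\omega^\alpha\chi(\omega d)\le\chi(d)+\zeta(y)-e^{\alpha(c-d)}\zeta(y-d).
\]
\end{lem}

\begin{pro}\label{pro:fast}
Assume \eqref{eq:ab}. For every integer $1\le n\le1/(c\lambda)$ and every $i$,
\[
D^n_i\le\frac1\lambda-cn+\rho,\qquad\text{where}\quad\rho=\kappa(N+1)+\frac1\alpha\ln\frac{4(N+3)(1+1/\lambda)}{\alpha}.
\]
\end{pro}

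\begin{proof}
\emph{Step 1: The functional.}
For a vector $D=(D^0,\dots,D^n)$, put
\[
G(D)=\sum_{k=1}^n e^{\alpha(D^{k-1}+ck)}\chi(D^{k-1}-D^k)=\sum_{k=1}^n e^{\alpha(D^k+ck)}\psi(D^{k-1}-D^k),
\]
where $\psi(d)=e^{\alpha d}\chi(d)$ is non-increasing. The function $G$ is a positive mixture of exponentials of affine functions, so it is convex. Let $\Gamma=2e^{\alpha/\lambda}/\alpha$.

\step{Step 2: The exercise region.}
At $i=N+1$, and on $\{V_i=P_i\}$, we have $D^k_i\le0$ for $k\ge1$ and $D^0_i\le1/\lambda$. Since $\chi\le c_0\le1/\alpha$ on $[0,\infty)$ and $cn\le1/\lambda$,
\[
G(D_i)\le c_0e^{\alpha(1/\lambda+c)}+c_0\,\frac{e^{\alpha c(n+1)}}{e^{\alpha c}-1}\le2\Gamma .
\]

\step{Step 3: The continuation region.}
We work on $\{V_i>P_i\}$. Put $w_k=e^{\alpha(\bar D^{k-1}+ck)}$, so that $w_{k+1}=w_ke^{\alpha(c-d_k)}$. By \eqref{eq:D} and the monotonicity of $\psi$, the $k$-th term of $G(D_i)$ is at most
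\[
e^{\alpha(\bar D^k+\pi_kd_k-\phi_k+ck)}\,\psi\big((1-\pi_k)d_k\big)=w_k\,e^{-\alpha\phi_k}\chi\big((1-\pi_k)d_k\big).
\]
If $\varphi(y_k)\le\kappa$, then $\phi_k=\pi_k=0$ and this equals $w_k\chi(d_k)$. If $\varphi(y_k)>\kappa$, then $\phi_k=\varphi(y_k)-\kappa$ and $1-\pi_k=e^{-\varphi(y_k)}$, so Lemma \ref{lem:key} bounds it by
\[
e^{\alpha\kappa}\big[w_k\chi(d_k)+w_k\zeta(y_k)-w_{k+1}\zeta(y_{k+1})\big].
\]
Since $y_k$ is non-increasing in $k$, the indices of the second kind form an initial segment, and the terms in $\zeta$ telescope. Using $0\le\zeta\le1/\alpha$, the bound $w_1/\alpha\le\Gamma$ and Jensen's inequality, we obtain
\[
G(D_i)\le e^{\alpha\kappa}\big(G(\bar D)+\Gamma\big)\le e^{\alpha\kappa}\big(\EE_i[G(D_{i+1})]+\Gamma\big).
\]

\step{Step 4: Conclusion.}
Steps 2 and 3 give, by backward induction,
\[
G(D_i)\le(N+3-i)\,e^{\alpha\kappa(N+1-i)}\,\Gamma .
\]
For $d\ge0$, the inequality $1-e^{-t}\ge t/(1+t)$ yields
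\[
\psi(d)\ge\frac1\beta\int_0^{\beta-\alpha}e^{-rd}\,dr\ge\frac1{2(1+d)} .
\]
On $\{D^n_i>0\}$ we have $D^{n-1}_i-D^n_i\le1/\lambda$. Keeping only the last term of $G$, we find there that
\[
e^{\alpha(D^n_i+cn)}\le2(1+1/\lambda)(N+3)\,e^{\alpha\kappa(N+1)}\,\Gamma,
\]
which is the announced bound. On $\{D^n_i\le0\}$ the bound holds because its right-hand side is positive.
\end{proof}

The remainder $\rho$ is removed by a cruder estimate.

\begin{lem}\label{lem:end}
Let $\Delta\ge2$ and suppose that $D^n_i\le\Delta$ for all $i$. Then, for all $j\ge0$ and all $i$,
\[
D^{n+j}_i\le\Delta\exp\Big(-\frac{j-2\kappa(N+1)}{\Delta}\Big).
\]
\end{lem}

\begin{proof}
Put $r=1-1/\Delta$. It suffices to show that
\[
D^{n+j}_i\le B_{j,i}:=\Delta\,r^j\Big(1+\frac{\kappa}{\Delta-1}\Big)^{N+1-i}.
\]
We use induction on $j$ and backward induction on $i$. The bound is clear for $j=0$, for $i=N+1$, and on $\{V_i=P_i\}$. Otherwise, let $k=n+j$ and $X=(\bar D^{k-1})^+$. Then $X\le\Delta$ and $X\le B_{j-1,i+1}=B_{j,i+1}/r$. By Lemma \ref{lem:D}, $\phi_k\ge(\pi_k-\kappa)X/\Delta$, and hence
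\[
D^k_i\le(1-\pi_k)\bar D^k+\pi_kX-\phi_k\le(1-\pi_k)B_{j,i+1}+\Big(\pi_kr+\frac\kappa\Delta\Big)X\le B_{j,i}. \qedhere
\]
\end{proof}

\subsection{The Optimal Number of Steps}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime}, and let $f$ be the regulariser \eqref{eq:shannon} with
\[
\Lambda=L+4\ln M,\qquad\sigma=\eps\Big(1-\frac2M\Big),\qquad\lambda=\frac{\sigma+\eps}{\Lambda},\qquad\kappa=\varphi(-\Lambda).
\]
Then $f$ eventually has bias at most $\eps$, and $n(f,\eps)\le(1+o(1))\nu$. Moreover, for each fixed $\theta\in(0,1)$,
\[
|V^k_i-V_i|\le1-\theta+o(1)\qquad\text{for }k\ge\theta\nu,
\]
uniformly over dates and models.
\end{theorem}

\begin{proof}
All inequalities below hold far enough along the sequence \eqref{eq:regime}, independently of the model.

\step{Step 1: Bound from above.}
We have $f(x)=0$ for $x\le\sigma-\lambda\Lambda=-\eps$, so $f(x)\le(x+\eps)^+$. Thus $V^f_i\le\max(C^f_i,P_i+\eps)$. Backward induction and Lemma \ref{lem:basic} give $V^k\le V^f\le V+\eps$ for $k\ge1$.

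\step{Step 2: Linear decrease of the error.}
Take $\alpha=\eps M^4$ and $\beta=1/M$. Then $c_0=M-5\ln M$, condition \eqref{eq:ab} holds, and $c\sim M$. Since $\lambda\sim2\eps/L$, we have $1/(c\lambda)\sim\nu$. Also $\kappa\le e^{-\Lambda}=1/(N\eps M^4)$, and therefore
\[
\rho=O\Big(\frac{L+M}{\eps M^4}\Big)=O\Big(\frac{\nu}{M^2}\Big),\qquad\lambda\rho\to0,\qquad\lambda\kappa\le\frac\eps M .
\]
Proposition \ref{pro:fast} with $n=\lceil\theta\nu\rceil$ gives
\[
V_i-V^n_i\le\sigma+\lambda\kappa+1-c\lambda n+\lambda\rho=1-\theta+o(1).
\]
Together with \eqref{eq:gap} and Step 1, this proves the last assertion.

\step{Step 3: The final steps.}
Let $n=\lfloor1/(c\lambda)\rfloor$ and $\Delta=\rho+c$. By Proposition \ref{pro:fast}, $D^n\le\Delta$. We have $2\le\Delta\le1/\lambda$ and $\Delta=O(\nu/M^2)$. Put
\[
j=\lceil2\kappa(N+1)+2M\Delta\rceil=O(\nu/M).
\]
For $k\ge n+j$, Lemma \ref{lem:end} gives $\lambda D^k\le e^{-2M}\le\eps/M$, so that
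\[
V_i-V^k_i\le\sigma+\lambda\kappa+\eps/M\le\eps .
\]
With Step 1, this shows that $n(f,\eps)\le n+j=(1+o(1))\nu$. In particular, the bias is at most $\eps$.
\end{proof}

We can now state \eqref{eq:main} in its uniform form.

\begin{cor}\label{cor:main}
For every $\eta>0$ there is $A\ge3$ such that, whenever $0<\eps\le1/A$ and $N\eps\ge(\ln(1/\eps))^A$,
\[
(1-\eta)\,\frac{\ln(N\eps)}{2\eps\ln(1/\eps)}\le n^*(N,\eps)\le(1+\eta)\,\frac{\ln(N\eps)}{2\eps\ln(1/\eps)} .
\]
In particular, as $N\to\infty$, $n^*(N,\eps)$ is of order $\ln N$ for each sufficiently small fixed $\eps$, and
\[
n^*(N,N^{-a})\sim\frac{1-a}{2a}\,N^a\qquad\text{for each fixed }a\in(0,1).
\]
\end{cor}

\begin{proof}
If the first assertion failed for some $\eta$, letting $A\to\infty$ would produce a sequence satisfying \eqref{eq:regime} along which $|n^*/\nu-1|>\eta$. This contradicts Theorems \ref{thm:lower} and \ref{thm:upper}. The other assertions are special cases.
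\end{proof}

\begin{rem}
The truncation creates a jump of size at most $\kappa$ in the stopping probability. If a smooth policy is preferred, one may take $\kappa=0$. Then $e^{V^f_i/\lambda}=e^{(P_i-\sigma)/\lambda}+e^{C^f_i/\lambda}$, and backward induction gives
\[
V^f\le V+\lambda\ln\big(1+(N+1)e^{-\sigma/\lambda}\big).
\]
Keep $\sigma$ as in Theorem \ref{thm:upper} and take $\lambda=(\sigma+\eps)/\ln(2N+2)$. The right-hand side is then at most $V+\eps$, and Steps 2 and 3 apply with $\ln N/(2\eps M)$ in place of $\nu$. The untruncated entropy is therefore also asymptotically optimal when $\eps\to0$ and $\ln N/\ln(1/\eps)\to\infty$.

There is also a simple bound valid for all $N$ and $\eps$. With $\sigma=\kappa=0$, Lemma \ref{lem:D} gives $\phi_k\ge\pi_k$, and hence $D^k\le(1/\lambda-k)^+$ by induction. Choosing $\lambda=\eps/\ln(N+2)$ yields $n^*(N,\eps)\le\lceil\ln(N+2)/\eps\rceil$.
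\end{rem}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

For $k\ge1$, inequality \eqref{eq:subsol} follows from \eqref{eq:PI} and from \eqref{eq:sub} with $y=P_i-C^k_i$. For $k=0$ it holds when $f_i\ge0$, since $V^0_i=C^0_i$. Subtracting \eqref{eq:subsol} from \eqref{eq:PI} at step $k+1$ gives the first inequality in \eqref{eq:gap}. The second follows by backward induction.

The map $w\mapsto w+f_i(P_i-w)$ is non-decreasing, so \eqref{eq:subsol} and backward induction give $V^k\le V^f$. Finally, $V^k_{N+1}=V^f_{N+1}$ for all $k\ge0$. If $i\le N$ and $k+i\ge N+1$, then by backward induction $C^k_i=C^{k-1}_i=C^f_i$, and \eqref{eq:PI} reduces to $V^k_i=V^f_i$. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

\emph{Step 1.} For $t\ge0$ we have $-t\chi'(t)=e^{-\alpha t}-e^{-\beta t}\le1-e^{-t}$. By convexity, $e^{ud}\le1+u(e^d-1)$ for $u\in[0,1]$. Since $\omega=1/(1+e^y)$, it follows that
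\[
\chi(\omega d)-\chi(d)\le\int_\omega^1\frac{1-e^{-ud}}{u}\,du\le\int_\omega^1\frac{e^d-1}{1+u(e^d-1)}\,du=\varphi(y)-\varphi(y-d).
\]
On the other hand,
\[
\zeta(y)-\zeta(y-d)=\omega^\alpha\,\frac{e^{\alpha(\varphi(y)-\varphi(y-d))}-1}{\alpha}\ge\omega^\alpha\big(\varphi(y)-\varphi(y-d)\big).
\]
Therefore
\begin{equation}\label{eq:k1}
\omega^\alpha\chi(\omega d)\le\omega^\alpha\chi(d)+\zeta(y)-\zeta(y-d).
\end{equation}

\step{Step 2.} We claim that $e^{\alpha(c-d)}-1\le\alpha\chi(d)$. This is clear for $d\ge c$. For $0\le d\le c$, convexity and $\beta c\le1$ give
\[
e^{\alpha(c-d)}-1\le\Big(1-\frac dc\Big)\alpha c_0\le\alpha c_0e^{-\beta d}\le\alpha\chi(d).
\]
As $0\le\zeta(y-d)\le\zeta(y)=(1-\omega^\alpha)/\alpha$, we deduce that
\begin{equation}\label{eq:k2}
\big(e^{\alpha(c-d)}-1\big)\zeta(y-d)\le(1-\omega^\alpha)\chi(d).
\end{equation}
Adding \eqref{eq:k1} and \eqref{eq:k2} proves the lemma. \qed

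\end{document}
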